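# Level-SPLIT: The Optimal Excess Tail Constant in the M/G/n with Known, Regularly Varying Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the preemptive M/G/$n$ queue with time-shared servers and known, regularly varying job sizes $S$ of index $\alpha>1$. When more than one server can be spared, the SPLIT policy achieves a response time tail $\mathbb P[T>t]\sim\mathbb P[S>t]$. This leaves open how much queueing must add to the tail.

Let $\lambda$ be the arrival rate, $\rho<1$ the load, $s=n(1-\rho)$ the spare capacity, and $k=\lceil s\rceil-1$. We give an online policy with
$$\mathbb P[T>t]=\mathbb P[S>t]+(K+o(1))\,(\lambda t)^k\,\mathbb P[S>t]^{k+1}$$
for an explicit constant $K$. No stationary policy has a smaller constant in the limit superior, even if it knows the future. The constant is positive unless $s$ is an integer, in which case $K=0$ and the exact order remains open. The expansion contains the tails attained by SPLIT at low load and by DynaSPLIT at high load. For $s>2$, its second term is polynomially smaller than that of SPLIT.

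## 1 Introduction

A job can have a long response time for two reasons: it is large, or it is made to wait. A scheduler controls only the second. Under heavy-tailed job sizes, the first can be so dominant that it hides the scheduler's contribution to the tail.

Li, Harchol-Balter, and Scheller-Wolf [1] showed that this happens in the M/G/$n$. Their main theorem says that if $\rho<\frac{n-1}{n}$, the policy SPLIT achieves $\mathbb P[T>t]/\mathbb P[S>t]\to1$. This paper determines how fast that ratio can approach one, including the constant, whenever the spare capacity is not an integer.

Section 1.1 defines our objective, and Section 1.2 describes what is known about it. Section 1.3 gives the intuition for our policy.

### 1.1 Definition of the excess tail

A policy $\pi$ is *strongly tail optimal* [1, 3] if $\limsup_{t\to\infty}\mathbb P[T^\pi>t]/\mathbb P[T^{\pi'}>t]\le1$ for every policy $\pi'$. We study a finer quantity, the *excess tail*
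$$\Delta^\pi(t):=\mathbb P[T^\pi>t]-\mathbb P[S>t]=\mathbb P[S\le t<T^\pi].$$
This is the fraction of jobs that miss the deadline $t$ but would meet it if they were alone in the system.

Write $\bar F(t)=\mathbb P[S>t]$. With $s=n(1-\rho)$ and $k=\lceil s\rceil-1$, define
$$g(t):=(\lambda t)^k\,\bar F(t)^{k+1},\qquad K^\pi:=\limsup_{t\to\infty}\frac{\Delta^\pi(t)}{g(t)}.$$
We call $K^\pi$ the *excess tail constant* of $\pi$, and we seek to minimize it. When $s>1$ we have $g=o(\bar F)$, so a finite $K^\pi$ already implies strong tail optimality.

### 1.2 Known results leave the excess tail open

For $s>1$, the theorem of [1] states that $\Delta^{\mathrm{SPLIT}}(t)=o(\bar F(t))$. For $s\le1$, the same authors later introduced DynaSPLIT, which achieves $\mathbb P[T>t]\sim\bar F(st)$ [2]. Both theorems concern the leading term only. For $s>1$, we know of no earlier result giving the optimal order of the excess tail.

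Table 1 shows that this order differs between policies. For example, take $n=10$, $\rho=0.55$, and Pareto sizes with $\alpha=1.5$. The ratio $\Delta(t)/\bar F(t)$ is at least of order $t^{-1/2}$ under SPLIT, while it is of order $t^{-2}$ under our policy.

**Table 1.** Order of $\Delta(t)/\bar F(t)$ for Pareto sizes and non-integer $s>1$.

| Policy | Order | Source |
|---|---|---|
| FCFS | at least $t^{1-k(\alpha-1)}$ | follows from [7] |
| SPLIT | $o(1)$ | [1] |
| SPLIT | at least $t^{-\min\{1,\alpha-1\}}$ | Appendix A |
| Level-SPLIT | $t^{-k(\alpha-1)}$, with minimal $K^\pi$ | Theorems 4.2 and 5.1 |

### 1.3 Intuition behind our approach Level-SPLIT

Suppose $s$ is not an integer. Ordinary jobs need capacity $n-s$, so $k$ huge jobs can each have a whole server. A conflict arises only when $k+1$ huge jobs overlap. At size scale $t$, such overlaps occur at a rate of order $g(t)$.

During an overlap, the system is short of capacity by $\delta=k+1-s$. Taking this capacity from the ordinary jobs would delay on the order of $t$ of them, which is too costly. The huge jobs must therefore absorb the shortfall until one of them leaves.

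It remains to divide the delay among them. The function $g$ is regularly varying with index $-p$, where $p=\alpha+k(\alpha-1)$. To count all scales equally, we weight the deadline $v$ by $pv^{p-1}$. A job then costs
$$\int_0^\infty pv^{p-1}\mathbf 1\{S\le v<T\}\,dv=T^p-S^p.$$
So the huge jobs should minimize the sum of the $p$th powers of their response times. The solution is a water-filling rule that levels these response times, which gives the policy its name.

### 1.4 Contributions

All results assume the model of Section 3.1.

- We introduce Level-SPLIT and prove that $\Delta(t)/g(t)$ converges to an explicit constant $K$ at every load $\rho<1$. The policy uses the job sizes, $\rho$, and $\alpha$. (Section 4)
- We prove that $K^\pi\ge K$ for every stationary policy $\pi$. Since $K>0$ for non-integer $s$, this gives both the optimal order and the optimal constant at those loads. (Section 5)
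- We prove that SPLIT has an infinite excess tail constant whenever $s>2$. (Appendix A)

## 2 Prior Work

### 2.1 Analysis of tail behavior

In multi-server FCFS queues, delays are governed by the number of huge jobs needed to overload the remaining servers. Scheller-Wolf and Vesilo [8] developed this view for delay moments. Foss and Korshunov [7] proved that, for non-integer $s$ and regularly varying sizes, the waiting time tail has order $(t\bar F(t))^{k+1}$. Our number $k+1$ is the same count, but the FCFS tail exceeds $g(t)$ by a factor of order $t$. Integer loads behave differently, as Blanchet and Murthy [9] show for two servers.

Constants expressed as integrals over overlapping long sessions also appear in fluid queues [10]. In our problem, the integrand is the value of a scheduling problem.

### 2.2 Scheduling to optimize tail latency

For one server and regularly varying sizes, SRPT achieves $\mathbb P[T>t]\sim\bar F((1-\rho)t)$ [4]. The optimality of this constant is treated by Wierman and Zwart [5] and by Yu and Scully [6, Appendix A]. The underlying idea is that a good policy must keep serving ordinary jobs while a huge job is present. Lemma 3.4 applies that idea to several huge jobs.

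The closest works are SPLIT [1] and DynaSPLIT [2]. From SPLIT we take the reservation of servers for large jobs and the division of the proof by job size. From DynaSPLIT we take the capacity margin that vanishes for large jobs, and the device of excluding extremely large jobs to bound that margin. Our small-job bound also uses the few-jobs and many-jobs argument of Grosof, Scully, and Harchol-Balter [11].

The new ingredients are the rule for sharing delay, the analysis at the scale $g(t)$, and the matching lower bound.

## 3 Problem Setting and Notation

### 3.1 Problem Setting

**System model.** Jobs arrive as a Poisson process of rate $\lambda$ to $n\ge1$ unit-speed servers. Their sizes are i.i.d. copies of $S>0$, with distribution $F$, and are known on arrival. Preemption loses no work. As in [2], a policy gives each job a rate in $[0,1]$, and the rates sum to at most $n$.

**Heavy-tailed job sizes.** For some $\alpha>1$, we have $\bar F(at)/\bar F(t)\to a^{-\alpha}$ for all $a>0$.

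**Load.** Let $r=\lambda\mathbb E[S]=n\rho<n$. Put $r_{>y}=\lambda\mathbb E[S\mathbf 1\{S>y\}]$ and $r_{\le y}=r-r_{>y}$. We use the constants
$$s=n-r,\qquad k=\lceil s\rceil-1,\qquad \delta=k+1-s\in[0,1),$$
$$p=\alpha+k(\alpha-1),\qquad c=\frac{1-\delta}{2},\qquad C=c^{-p/(p-1)}.$$

**Policies.** A policy is *stationary* if its schedule and the input are jointly stationary in time. It may idle, randomize, or use future arrivals. The response time of a typical job is $T^\pi$. A job served at rate $v$ *loses time* at rate $1-v$, so its total lost time is $T-S$.

**Standard tools.** We use the following facts.

- *Regular variation* [12]. The convergence of $\bar F(at)/\bar F(t)$ is locally uniform in $a$. Also, $\bar F(t)=t^{-\alpha+o(1)}$ and $r_{>t}\sim\frac{\alpha}{\alpha-1}\lambda t\bar F(t)$.
- *Mecke's formula* [13]. An expected sum over ordered tuples of distinct jobs is an integral against the product of the intensities $\lambda\,du\,F(dx)$. Inside the integral, the other jobs form an independent copy of the input.
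- *Extended continuous mapping* [14]. Let finite measures $\mu_t$ converge weakly to $\mu$, and let $f_t$ be uniformly bounded. Suppose that for $\mu$-almost every $\omega$, we have $f_t(\omega_t)\to f(\omega)$ whenever $\omega_t\to\omega$. Then $\int f_t\,d\mu_t\to\int f\,d\mu$.

### 3.2 The delay program and the constant $K$

A *state* $\omega=(x,R)$ consists of sizes $x_0,\dots,x_k>0$ and remaining sizes $R_i\in[0,x_i]$. Write $m=\min_i x_i$. For $d\in[0,1)$, a vector of delays $w\in[0,\infty)^{k+1}$ is *$d$-feasible* if
$$\sum_i w_i\ \ge\ d\,\min_j\,(R_j+w_j).\tag{1}$$
The minimum is the time until the first job leaves. Thus (1) says that the jobs absorb a shortfall $d$ until that time. Define
$$\Phi_d(\omega):=\min\Big\{\sum_i\big((x_i+w_i)^p-x_i^p\big):\ w\text{ is }d\text{-feasible}\Big\}.\tag{2}$$
A minimizer is called *$d$-optimal*.

The feasible set is the union of the $k+1$ convex sets
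$$P_j=\Big\{w\ge0:\ (1-d)w_j+\sum_{i\ne j}w_i\ge dR_j\Big\}.$$
The cost is strictly convex, so it has a unique minimizer on each $P_j$. The first-order conditions give
$$x_i+w_i=\max\{x_i,\nu\}\quad(i\ne j),\qquad x_j+w_j=\max\{x_j,(1-d)^{1/(p-1)}\nu\},$$
where the level $\nu$ makes the constraint tight. Solving (2) means taking the best of these $k+1$ candidates.

**Lemma 3.1.** *The delay program has the following properties.*

*(a) A $d$-optimal $w$ satisfies (1) with equality, and $\sum_iw_i\le dm/(1-d)$. Moreover, $\Phi_d(\omega)\le m^p((1-d)^{-p}-1)$.*

*(b) If $w$ is $d$-optimal and $w_i>0$, then $x_i\le(1-d)^{-p/(p-1)}m$.*

*(c) The value $\Phi_d(\omega)$ is continuous in $(d,\omega)$, and limits of optimal vectors are optimal. Scaling $\omega$ by $a>0$ scales the optimal vectors by $a$ and the value by $a^p$.*

*(d) For fixed $x$ and $R_0$, the $\delta$-optimal vector $w(\omega)$ is unique for almost every $(R_1,\dots,R_k)$.*

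The proof is in Appendix B.

Now let $X_0,\dots,X_k,U_1,\dots,U_k$ be independent, with each $U_i$ uniform on $(0,1)$. For $y\ge1$, let $\mathbb P[X_0>y]=y^{-\alpha}$, and let $\mathbb P[X_i>y]=y^{-(\alpha-1)}$ for $i\ge1$. Take the state with sizes $X_i$ and remaining sizes $(X_0,U_1X_1,\dots,U_kX_k)$, and divide it by $\min_iX_i$. Call the result $Y$. Define
$$K:=\kappa\,\mathbb E[\Phi_\delta(Y)],\qquad\text{where}\quad \kappa:=\frac1{k!}\Big(\frac{\alpha}{\alpha-1}\Big)^k.\tag{3}$$
By Lemma 3.1(a), $K\le\kappa((1-\delta)^{-p}-1)$. If $\delta>0$, then $w=0$ is almost surely infeasible. Hence $K>0$ exactly when $s$ is not an integer.

We will need a second expression for $K$. On the set $\Omega$ of states with $R_0=x_0$, define the measure
$$\mu(d\omega)=\frac1{k!}\prod_{i=0}^k\alpha x_i^{-\alpha-1}\,dx_i\ \prod_{i=1}^k dR_i.$$
Let $h(\omega)=\#\{i:\ x_i\le1<x_i+w_i(\omega)\}$. By Lemma 3.1(d), this is defined $\mu$-almost everywhere.

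**Lemma 3.2.** *For every measurable $f\ge0$,*
$$\int_\Omega f\,d\mu=\kappa\int_0^\infty\mathbb E[f(aY)]\,pa^{-p-1}\,da.\tag{4}$$
*Moreover, $\int_\Omega h\,d\mu=K$. For $\mu$-almost every $\omega$, none of the numbers $x_i$ and $x_i+w_i(\omega)$ equals $1$.*

*Proof.* Direct integration gives $\mu\{m>1\}=\kappa$. It also shows that $\omega/m$ has the law of $Y$ under $\mu$ conditioned on $m>1$. Scaling a set by $a$ multiplies its measure by $a^{k-(k+1)\alpha}=a^{-p}$. Hence
$$\mu\{m>a,\ \omega/m\in A\}=\kappa a^{-p}\,\mathbb P[Y\in A],$$
which proves (4).

Along each ray, only finitely many states have some $x_i$ or $x_i+w_i$ equal to $1$. By (4), these states form a null set. Finally,
$$\int_0^\infty\mathbf 1\{ax_i\le1<a(x_i+w_i)\}\,pa^{-p-1}\,da=(x_i+w_i)^p-x_i^p.$$
Summing over $i$ and applying (4) gives $\int h\,d\mu=K$. ∎

### 3.3 Preliminaries: collisions of large jobs

The *reach* of a job of size $S_i$ arriving at time $u_i$ is the interval $[u_i,u_i+S_i/c]$. A *group* consists of a *root* job, indexed by $0$ and arriving at some time $u$, together with $k$ earlier jobs whose reaches contain $u$. These $k$ jobs are labeled in a uniformly random order. At scale $t$, put
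$$x_i=\frac{S_i}{t},\qquad R_i=\frac{u_i+S_i-u}{t},\qquad D_i=\frac{T_i-S_i}{t}.$$
Member $i$ then leaves at time $u+(R_i+D_i)t$.

Fix $M>1$ and let $H=M/c$. A group is:

- a *collision* if every $R_i>0$, in which case its state $(x,R)$ lies in $\Omega$;
- *bounded* if every $x_i\in[1/M,M]$;
- *isolated* if it is bounded and no nonmember of size at least $t/(CM)$ has a reach meeting $[u-Ht,u+Ht]$.

These properties depend only on the input. Let $\Omega_M$ be the set of states in $\Omega$ with every $x_i\in[1/M,M]$.

The *rate* of a family of jobs or groups is its expected number per unit time. By stationarity, counting members at their root's arrival time gives the same rate as counting them at their own.

**Lemma 3.3.** *Fix $M$ and let $t\to\infty$.*

*(a) Bounded collisions with state in $d\omega$ have rate $\lambda g(t)\mu_t(d\omega)$, where $\mu_t\to\mu$ weakly on $\Omega_M$.*

*(b) Bounded groups have rate $O(g(t))$. Those that are not isolated have rate $o(g(t))$.*

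*(c) Distinct isolated groups have roots more than $Ht$ apart and share no member.*

*(d) Groups with every $x_i\ge c/C$ and some $x_i>M$ have rate at most $(C_1M^{1-\alpha}+o(1))g(t)$, where $C_1$ does not depend on $M$.*

*Proof.* (a) Mecke's formula gives the stated rate with
$$\mu_t(d\omega)=\frac1{k!}\prod_{i=0}^k\frac{\mathbb P[S/t\in dx_i]}{\bar F(t)}\ \prod_{i=1}^kdR_i.$$
By regular variation, each size factor converges weakly on $[1/M,M]$ to $\alpha x_i^{-\alpha-1}dx_i$.

(b) Fix $a>0$. Roots of size at least $at$ have rate $O(\bar F(t))$. The number of other jobs of size at least $at$ whose reaches meet a given interval of length $O(t)$ is Poisson with mean $O(t\bar F(t))$. This gives the first claim. Since that mean tends to zero, Mecke's formula also gives the second.

(d) Repeat the count in (b) with $a=c/C$. One factor is now replaced by $\lambda\bar F(Mt)$ if the root exceeds $Mt$, or by $r_{>Mt}/c$ if another member does. These replacements contribute factors of order $M^{-\alpha}$ and $M^{1-\alpha}$, respectively.

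(c) Suppose the roots arrive at times $u\le u'\le u+Ht$. By isolation, the second root belongs to the first group. No member of that group arrives after $u$, so the roots coincide. Isolation then forces the groups to coincide. If two groups share a member, both roots arrive within its reach, which has length at most $Ht$. ∎

The next lemma shows that every policy with a finite excess tail constant must approximately obey (1).

**Lemma 3.4 (Capacity constraint).** *Let $\pi$ be stationary with $\Delta^\pi=O(g)$, and fix $M$. There is a function $\eta_t\to0$ such that all isolated collisions, except for a family of rate $o(g(t))$, satisfy*
$$\sum_iD_i\ \ge\ \delta\min\Big\{H,\ \min_j(R_j+D_j)\Big\}-\eta_t.\tag{5}$$

*Proof.* It suffices to prove the claim for each fixed $\eta>0$ in place of $\eta_t$. We can then let $\eta_t$ decrease sufficiently slowly.

Choose $y$ with $r_{>y}\le\eta/(4H)$. For a collision rooted at time $u$, call a job *tiny* if it has size at most $y$ and arrives in $(u,u+Ht]$. Let $\tau=\min\{H,\min_j(R_j+D_j)\}$. Consider two conditions:

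1. For every $v\in[0,H]$, the tiny work arriving by time $u+vt$ is at least $(rv-\eta/2)t$.
2. The unfinished tiny work at time $u+\tau t$ is at most $\eta t/2$.

Suppose both hold. During $[u,u+\tau t]$, tiny jobs receive at least $(r\tau-\eta)t$ service, so the members receive at most $(s\tau+\eta)t$. All $k+1$ members are present throughout this interval. Together they lose at least $(\delta\tau-\eta)t$ time, which gives (5).

By the law of large numbers, Mecke's formula, and Lemma 3.3(b), condition 1 fails at rate $o(g(t))$.

Suppose condition 2 fails, and put $t'=\eta t/(4n)$. After another $t'$ time units, those same tiny jobs still hold more than $\eta t/4$ work. For large $t$, at least $\eta t/(4y)$ of them therefore satisfy $S\le t'<T$. By Lemma 3.3(c), no job is tiny for two isolated collisions. Hence condition 2 fails at rate at most
$$\frac{4y}{\eta t}\,\lambda\Delta^\pi(t')=O\big(g(t)/t\big).\qquad ∎$$

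## 4 Level-SPLIT

### 4.1 Policy Level-SPLIT Definition

Define the margin $\varepsilon(y)=c/\log(e+y)$. It lies in $(0,c]$ and decreases to zero.

**Definition 4.1 (Level-SPLIT).** Each job is a *leader* or a *follower*.

*Roles.* Each arriving job becomes a leader. If this makes $k+2$ leaders, the one with the smallest original size is *demoted* and remains a follower until it leaves.

*Plans.* Whenever an arrival produces a new set of $k+1$ leaders, the policy makes a *plan*. Let $\omega$ record the leaders' original and remaining sizes. Put $d=\delta+\varepsilon(m)$, and choose a $d$-optimal $w$. The planned rate of leader $i$ is
$$1-d\,\frac{w_i}{\sum_jw_j}.$$
The plan lasts until the set of leaders changes.

*Service.* If at most $n$ jobs are present, each runs at rate $1$. Otherwise, the leaders run at their planned rates if there are $k+1$ of them, and at rate $1$ if there are fewer. Followers take the remaining capacity in increasing order of original size, each up to rate $1$.

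Ties between jobs, and between the candidates $P_j$, are broken by arrival order.

The planned rates are well defined because $d>0$ and all remaining sizes are positive, so $w\ne0$. When more than $n$ jobs are present, the capacity left to followers is
$$n-(k+1)+d=r+\varepsilon(m)\ \text{ under a plan},\qquad\text{at least }n-k=r+2c\ \text{ otherwise}.\tag{6}$$
Appendix C shows that the system regenerates at empty times, with finite mean cycle length. We analyze its stationary version.

### 4.2 Main Theorem and Proof

In the rest of Section 4, $T$ and $\Delta$ refer to Level-SPLIT. The proof below uses lemmas established in Sections 4.3 and 4.4.

**Theorem 4.2.** *In the model of Section 3.1, for every $n\ge1$ and $\rho<1$, Level-SPLIT satisfies*
$$\mathbb P[T>t]=\bar F(t)+(K+o(1))\,(\lambda t)^k\bar F(t)^{k+1}\qquad(t\to\infty),$$
*where $K$ is given by (3).*

*Proof.* Call a job *late* if $S\le t<T$. Late jobs have rate $\lambda\Delta(t)$. Fix $M\ge C/c$, and put
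$$z=t^{1-\gamma},\qquad\gamma=\frac{\alpha-1}{2(k+2)\alpha}.$$
A job is *small* if $S\le z$ and *large* otherwise. For large $t$, the following three cases partition the jobs.

*Case 1: Small jobs.* By Lemma 4.4, late small jobs have rate $o(g(t))$.

*Case 2: Large jobs outside isolated collisions.* By Lemma 4.7, the late ones have rate at most $(C_2M^{1-\alpha}+o(1))g(t)$, where $C_2$ does not depend on $M$.

*Case 3: Members of isolated collisions.* These have rate $O(g(t))$ by Lemma 3.3(b). Together with the first two cases, this gives $\Delta=O(g)$. Lemma 4.8 therefore applies, and the late members have rate
$$\lambda g(t)\Big(\int_{\Omega_M}h\,d\mu+o(1)\Big).$$

Combining the cases gives
$$\int_{\Omega_M}h\,d\mu\ \le\ \liminf_{t\to\infty}\frac{\Delta(t)}{g(t)}\ \le\ \limsup_{t\to\infty}\frac{\Delta(t)}{g(t)}\ \le\ \int_{\Omega_M}h\,d\mu+\frac{C_2}{\lambda}M^{1-\alpha}.$$
As $M\to\infty$, both ends converge to $K$ by Lemma 3.2. ∎

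**Corollary 4.3.** *If $\rho\le\frac{n-1}{n}$, then Level-SPLIT is strongly tail optimal, and*
$$\frac{\mathbb P[T>t]}{\mathbb P[S>t]}=1+(K+o(1))\big(\lambda t\bar F(t)\big)^k.$$
*If $\rho>\frac{n-1}{n}$, then $\mathbb P[T>t]\sim\mathbb P[S>n(1-\rho)t]$.*

*Proof.* If $s>1$, then $k\ge1$ and $t\bar F(t)\to0$. If $s=1$, then $K=0$. In both cases the ratio tends to one, and every policy has $T\ge S$.

If $s<1$, then $k=0$ and $p=\alpha$, and the optimal delay satisfies $x_0+w_0=x_0/s$. Thus $K=s^{-\alpha}-1$, and $\mathbb P[T>t]\sim s^{-\alpha}\bar F(t)\sim\bar F(st)$. ∎

### 4.3 Proof of the bound for small jobs

Every plan has $d\le\delta+c=1-c$, so every leader runs at rate at least $c$. Since demotion is permanent, **a job can be a leader only during its reach**. We use this fact throughout.

**Lemma 4.4.** $\mathbb P[S\le z,\ T>t]=o(g(t))$.

*Proof.* Tag a small job arriving at time $0$.

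*Step 1: A lower bound on the margin.* Put $L=t^{\alpha+2}$ and $Z=t^b$, where $b\ge\alpha+2$ and $b(\alpha-1)>p$. Let $E$ be the event that no job larger than $Z$ has a reach meeting $[-L,t]$. Then
$$\mathbb P[E^c]\le\lambda\,\mathbb E\big[(S/c+L+t)\mathbf 1\{S>Z\}\big]=O(Z\bar F(Z))=o(g(t)).$$
Let $\varepsilon_*=\varepsilon(Z)$, which has order $1/\log t$. Whenever more than $n$ jobs are present, (6) shows that the follower capacity is at least $r$. On $E$, it is at least $r+\varepsilon_*$ at such times in $[-L,t]$.

*Step 2: Lateness requires excess arrivals.* Suppose $E$ holds and $T>t$. Let $u_*$ be the supremum of the times before $0$ at which at most $2n$ small jobs are present. It is finite because the system has been empty. Just before $u_*$, the small jobs hold at most $2nz$ work. During $(u_*,0)$ there are more than $n$ small followers, so small jobs use all the follower capacity.

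During $[0,t]$, the tagged job runs at rate at least $\varepsilon_*$ for at most $z/\varepsilon_*$ time. At any other time in $[0,t]$, it is a follower and more than $n$ jobs are present. A follower's rate is $0$, $1$, or the current $d\ge\varepsilon_*$, so its rate is $0$. The followers ahead of it, which are small, then use all the follower capacity.

Put $\ell=t-u_*\ge t$. We have shown that during $[u_*,t]$, small jobs receive service at least
$$r\ell+\varepsilon_*\min\{\ell,L\}-nz/\varepsilon_*.$$
Let $A(\ell)$ be the work of the untagged small jobs arriving in $[t-\ell,t]$. The service above cannot exceed $(2n+1)z+A(\ell)$. For large $t$, we have $(2n+1)z+nz/\varepsilon_*\le\varepsilon_*t/4$. Therefore
$$A(\ell)\ge r\ell+\varepsilon_*\min\{\ell,L\}-\varepsilon_*t/4\qquad\text{for some }\ell\ge t.\tag{7}$$

*Step 3: Excess arrivals are unlikely.* The process $A$ is compound Poisson. For $0<a\le n$, let $\theta=a/(nz)$. Since $e^y-1\le y+y^2$ on $[0,1]$,
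$$\lambda\,\mathbb E\big[(e^{\theta S}-1)\mathbf 1\{S\le z\}\big]\le\theta(r_{\le z}+a).$$
Thus $\exp(\theta[A(\ell)-(r_{\le z}+a)\ell])$ is a supermartingale in $\ell$. The maximal inequality gives
$$\mathbb P\Big[\sup_{\ell\ge0}\big(A(\ell)-(r_{\le z}+a)\ell\big)\ge y\Big]\le e^{-ay/(nz)}.\tag{8}$$

If (7) holds with $\ell\le L$, then the event in (8) holds with $a=\varepsilon_*/2$ and $y=\varepsilon_*t/4$. If (7) holds with $\ell>L$, it holds with $a=r_{>z}\ge\lambda z\bar F(t)$ and $y=\varepsilon_*L/2$. So (7) has probability at most
$$\exp\Big(-\frac{\varepsilon_*^2\,t^\gamma}{8n}\Big)+\exp\Big(-\frac{\lambda\varepsilon_*\,t^{\alpha+2}\bar F(t)}{2n}\Big).$$
Both terms decay faster than every power of $t$. ∎

### 4.4 Proof of the bounds for large jobs

We first bound the time lost under a single plan.

**Lemma 4.5.** *Under a plan with vector $w$, leader $i$ loses at most $w_i$ time. A leader of size $y$ loses time only under plans whose leaders all have size at least $y/C$.*

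*Proof.* Let $\tau=\sum_iw_i/d$. Under the plan, leader $i$ loses time at rate at most $w_i/\tau$. By Lemma 3.1(a), $\tau=R_j+w_j$ for some $j$. In time $\tau$, leader $j$ would receive at least $\tau-w_j=R_j$ service and leave. The plan therefore lasts at most $\tau$, which proves the first claim.

Leaders lose no time when no plan is in force. The second claim thus follows from Lemma 3.1(b) and $1-d\ge c$. ∎

**Lemma 4.6.** *No member of an isolated group is ever demoted. If the group is not a collision, then $D=0$. If it is a collision with state $\omega$, then $D\le w$ coordinatewise for some $(\delta+\varepsilon(tm))$-optimal vector $w$ of $\omega$.*

*Proof.* Each member's reach lies in $[u-Ht,u+Ht]$. Demoting a member requires $k+1$ other jobs that are at least as large and are within their reaches at that moment. Isolation allows only $k$ such jobs.

By Lemma 4.5 and isolation, a member can lose time only under a plan whose leaders are exactly the group. Such a plan can be made only at time $u$. All members therefore run at rate $1$ before $u$.

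If some $R_i\le0$, then member $i$ has left by time $u$, and the plan is never made. Otherwise, the plan is made with original sizes $tx$ and remaining sizes $tR$. Lemma 4.5 and the scaling in Lemma 3.1(c) give $D\le w$. ∎

**Lemma 4.7.** *For $M\ge C/c$, late large jobs outside isolated collisions have rate at most $(C_2M^{1-\alpha}+o(1))g(t)$, where $C_2=(k+1)C_1$.*

*Proof.* First consider demoted jobs. Tag a job with size in $(z,t]$ arriving at time $0$. If it is demoted, then $k+1$ other large jobs have reaches meeting $[0,t/c]$. The number of such jobs is Poisson with mean
$$\frac\lambda c\,\mathbb E\big[(S+t)\mathbf 1\{S>z\}\big]=O(t\bar F(z)).$$
Demoted jobs with size in $(z,t]$ therefore have rate
$$O\big(t^{k+1}\bar F(z)^{k+2}\big)\le g(t)\,t^{1-\alpha+(k+2)\alpha\gamma+o(1)}=o(g(t)).$$

Now consider a late job that is never demoted. It has $t<T\le S/c$, so $S>ct$. It also loses time, because $T>S$. By Lemma 4.5, it belongs to a plan whose leaders all have size at least $ct/C$. These leaders form a group with every $x_i\ge c/C\ge1/M$.

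If this group is isolated, it is a collision by Lemma 4.6. Otherwise, either it has some $x_i>M$, or it is bounded but not isolated. Parts (d) and (b) of Lemma 3.3 bound the rates of these two families. Each group has $k+1$ members, which gives the claim. ∎

For isolated collisions, the plan bounds the delays from above and the capacity constraint bounds them from below. The two bounds meet in the limit.

**Lemma 4.8.** *Suppose $\Delta=O(g)$. Then late members of isolated collisions have rate $\lambda g(t)\big(\int_{\Omega_M}h\,d\mu+o(1)\big)$.*

*Proof.* Take $\eta_t\ge0$ from Lemma 3.4. For $\omega\in\Omega_M$, let $\mathcal D_t(\omega)$ be the set of vectors $D\ge0$ such that

- $D\le w$ for some $(\delta+\varepsilon(tm))$-optimal $w$, and
- $\sum_iD_i\ge\delta\min_j(R_j+D_j)-\eta_t$.

This set is nonempty, since it contains those optimal vectors.

Members of an isolated collision are never demoted, so $R_j+D_j\le x_j/c\le H$. By Lemmas 3.4 and 4.6, the actual delay vector lies in $\mathcal D_t(\omega)$, except for isolated collisions of rate $o(g(t))$.

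Suppose $t\to\infty$ and $\omega_t\to\omega$, where $\omega$ has a unique $\delta$-optimal vector. Let $D^{(t)}\in\mathcal D_t(\omega_t)$. By Lemma 3.1(a) and (c), these vectors are bounded, and every limit point $D$ satisfies $D\le w(\omega)$. Such a limit point is also $\delta$-feasible. The cost in (2) is strictly increasing in each coordinate, so $D=w(\omega)$.

Let $h_t^-(\omega)$ and $h_t^+(\omega)$ be the minimum and maximum of $\#\{i:x_i\le1<x_i+D_i\}$ over $D\in\mathcal D_t(\omega)$. By the previous paragraph and Lemma 3.2, for $\mu$-almost every $\omega$ we have $h_t^\pm(\omega_t)\to h(\omega)$ whenever $\omega_t\to\omega$. Extended continuous mapping gives
$$\int_{\Omega_M}h_t^\pm\,d\mu_t\ \longrightarrow\ \int_{\Omega_M}h\,d\mu.$$
By Lemma 3.3(a) and (b), the rate in question lies between $\lambda g(t)\int h_t^-\,d\mu_t$ and $\lambda g(t)\int h_t^+\,d\mu_t$, up to $o(g(t))$. ∎

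## 5 No Policy Has a Smaller Excess Tail Constant

A policy might favor some deadlines at the expense of others. We account for this by averaging over a wide range of deadlines.

**Theorem 5.1.** *In the model of Section 3.1, every stationary policy $\pi$, including one that knows future arrivals, satisfies*
$$\limsup_{t\to\infty}\frac{\mathbb P[T^\pi>t]-\bar F(t)}{(\lambda t)^k\bar F(t)^{k+1}}\ \ge\ K.$$

*Proof.* We may assume $\delta>0$ and $K^\pi<\infty$. Fix $B>1$ and $M>B/(1-\delta)$. Let $\varphi(y)=\big(\min\{\max\{y,1/M\},M\}\big)^p$, and charge each job the nonnegative amount $\varphi(T/t)-\varphi(S/t)$. The mean charge is
$$J_t=\int_{1/M}^Mpv^{p-1}\Delta^\pi(vt)\,dv.$$

**Upper bound on the charge.** Since $g(vt)/g(t)\to v^{-p}$ uniformly on $[1/M,M]$,
$$\limsup_{t\to\infty}\frac{J_t}{g(t)}\le2pK^\pi\log M.\tag{9}$$

**Lower bound on the charge.** Let
$$Q=\Big\{\omega\in\Omega:\ \frac1M\le m\le\frac{(1-\delta)M}{B},\ \ \max_ix_i\le Bm\Big\}\subseteq\Omega_M.$$
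Consider an isolated collision that has state $\omega\in Q$ and satisfies (5). We claim that its members are charged at least $\Phi_\delta(\omega)-o(1)$ in total, uniformly over $Q$.

First suppose $x_i+D_i\ge M$ for some $i$. By Lemma 3.1(a), this member alone is charged at least
$$M^p-(Bm)^p\ \ge\ (Bm)^p\big((1-\delta)^{-p}-1\big)\ \ge\ \Phi_\delta(\omega).$$

Otherwise, the total charge is $\sum_i((x_i+D_i)^p-x_i^p)$, and every $R_j+D_j<H$. By (5), some $j$ satisfies $\sum_iD_i\ge\delta(R_j+D_j)-\eta_t$. Since also $\sum_iD_i\ge\delta D_j$, we obtain
$$\sum_iD_i\ge\delta\big((R_j-\eta_t/\delta)^++D_j\big).$$
Thus $D$ is $\delta$-feasible for the state $(x,(R-\eta_t/\delta)^+)$. The claim follows from the uniform continuity of $\Phi_\delta$ on compact sets.

Isolated collisions share no member, and the boundary of $Q$ is $\mu$-null. Lemmas 3.3 and 3.4, followed by (4), therefore give
$$\liminf_{t\to\infty}\frac{J_t}{g(t)}\ \ge\ \int_Q\Phi_\delta\,d\mu\ =\ pK_B\log\frac{(1-\delta)M^2}{B},\tag{10}$$
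where $K_B=\kappa\,\mathbb E\big[\Phi_\delta(Y)\mathbf 1\{\text{all sizes in }Y\text{ are at most }B\}\big]$.

**Combining.** Compare (9) and (10), divide by $2p\log M$, and let $M\to\infty$. This gives $K^\pi\ge K_B$. Finally, $K_B\uparrow K$ as $B\to\infty$. ∎

## 6 Discussion

### 6.1 Policy design

For the leading term of the tail, it is enough that a job of size $y$ usually loses $o(y)$ time. For the excess tail, even a constant delay can be too costly. With Pareto sizes, delaying a fixed fraction of huge jobs by one time unit adds order $t^{-\alpha-1}$ to the tail. This exceeds $g(t)$ when $k(\alpha-1)>1$. For this reason, leadership is preemptive, and a leader loses no time at all unless $k$ other jobs of comparable or larger size are present.

Permanent demotion is chosen for the analysis. It confines each leader to its reach, which depends only on that job's arrival time and size.

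### 6.2 The largest job is sometimes the one to delay

Take $k=1$ and $\delta>0$. Suppose the new job is slightly larger than the old one, and the old one is nearly finished. The solution of (2) is then $w_0=\delta R_1$ and $w_1=0$, so the larger job absorbs all the delay. Slowing the nearly finished job would prolong the shortfall and increase the total delay. The optimal plan therefore depends on remaining sizes as well as original sizes.

## 7 Conclusion

For the M/G/$n$ with known, regularly varying job sizes and time-shared servers, Level-SPLIT minimizes the excess tail constant at every stable load. When the spare capacity $s$ is not an integer, the optimal excess is caused by collisions of $\lceil s\rceil$ huge jobs, and its constant comes from a water-filling problem.

Two questions remain. First, for integer $s$ we prove only that $\Delta(t)=o(t^{s-1}\bar F(t)^s)$. The exact order presumably depends on the fluctuations of a critically loaded queue, as it does for FCFS [9]. Second, our plans use exact job sizes and the index $\alpha$. We do not know the best constant achievable without this information.

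## Appendix A. The excess tail of SPLIT

Under SPLIT [1], one server is non-preemptive and takes the job of largest original size whenever it is free. The other $n-1$ servers run SRPT on the remaining jobs.

**Proposition A.1.** *Suppose $s>1$. There are constants $a,b>0$ such that, for all large $t$,*
$$\Delta^{\mathrm{SPLIT}}(t)\ge a\max\big\{t\bar F(t)^2,\ \mathbb P[t-b<S\le t]\big\}.$$
*In particular, if $s>2$, then $\Delta^{\mathrm{SPLIT}}(t)/g(t)\ge t^{(k-1)(\alpha-1)-o(1)}\to\infty$.*

*Proof.* By Lemma C.1, the system is empty with some probability $p_0>0$. Choose $b,y>0$ with $\mathbb P[2b<S\le y]>0$, and call jobs in this size range *short*. Tag a job arriving at time $0$.

With a fixed positive probability, the system is empty at time $-b$ and exactly $n$ jobs, all short, arrive in $(-b,0)$. They all remain until time $b$, and the first holds the non-preemptive server. For large $t$, a tagged job with size in $(t-b,t]$ then receives no service before time $b$, so it is late. This proves the second bound.

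For the first bound, consider the event that a job larger than $2t$ arrives to an empty system during $(-t,0)$. At most one job can do so, so the event has probability $\lambda p_0t\bar F(2t)$. On this event, that job holds the non-preemptive server throughout $[0,t]$.

Divide $[0,t/2]$ into slots of length $2b$. Independently, with some probability $q>0$, each slot has at least $n-1$ short arrivals in its first half. Suppose the tagged job has size in $((1-q/5)t,t]$. For large $t$, its remaining size exceeds $y$ throughout $[0,t/2]$, so it receives no service in the second half of any such slot.

By the law of large numbers, it loses more than $qt/5$ time with probability tending to one, and is then late. Its size lies in the stated range with probability of order $\bar F(t)$, which proves the first bound. ∎

## Appendix B. Proof of Lemma 3.1

Let $i_*$ be an index with $x_{i_*}=m$.

(a) If (1) were strict, scaling $w$ down slightly would preserve feasibility and lower the cost. So equality holds, and $\sum_iw_i\le d(m+\sum_iw_i)$. This gives the bound on the sum. Assigning delay $dm/(1-d)$ to job $i_*$ alone is feasible, which gives the bound on $\Phi_d$.

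(b) The claim is trivial for $i=i_*$. Otherwise, decrease $w_i$ by a small $a>0$ and increase $w_{i_*}$ by $a/(1-d)$. The left side of (1) increases by $da/(1-d)$, and the right side increases by at most that amount. The new vector is therefore feasible. Letting $a\downarrow0$, optimality and part (a) give
$$(x_i+w_i)^{p-1}\le\frac{(m+w_{i_*})^{p-1}}{1-d}\le\frac{m^{p-1}}{(1-d)^p}.$$

(c) Let $(d',\omega')\to(d,\omega)$. Since $d<1$, a vector in $P_j$ for $(d,\omega)$ becomes feasible for $(d',\omega')$ after adding $o(1)$ to coordinate $j$. Hence $\limsup\Phi_{d'}(\omega')\le\Phi_d(\omega)$.

Conversely, optimal vectors for $(d',\omega')$ are bounded by (a), and their limit points are feasible for $(d,\omega)$. This gives $\liminf\Phi_{d'}(\omega')\ge\Phi_d(\omega)$ and shows that those limit points are optimal. The scaling claim is immediate from (1) and (2).

(d) If $\delta=0$, the unique optimum is $w=0$. Suppose $\delta>0$. The minimum cost on $P_j$ depends on $R$ only through $R_j$. It is strictly increasing in $R_j$, because scaling the minimizer by $R_j'/R_j<1$ gives a cheaper feasible vector for $R_j'$.

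Each $P_j$ has a unique minimizer, so non-uniqueness requires a tie between two of these sets. One of them has index $j\ge1$. Given all other coordinates, at most one value of $R_j$ produces that tie. Fubini's theorem finishes the proof. ∎

## Appendix C. Existence of the stationary regime

**Lemma C.1.** *Suppose $r<n$. Consider an online policy that uses total rate $\min\{N,n\}$ when $N$ jobs are present and starts afresh whenever the system empties. Its regeneration cycles have finite mean. It therefore has a stationary version, which is empty with positive probability.*

Both SPLIT and Level-SPLIT satisfy these hypotheses.

*Proof.* Start from an empty system and consider the interval $[0,v]$. The expected work arriving in it is $rv$, so the expected time with $N>n$ is at most $rv/n$.

Choose $y$ with $r_{>y}\le s/(2n)$. When $N\le n$, every job runs at rate $1$. The expected time during which $N\le n$ and some job larger than $y$ is present is therefore at most $r_{>y}v$. It follows that, for an expected time of at least $sv/(2n)$, there are at most $n$ jobs and all have size at most $y$.

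From such a state, the system is empty $y$ time units later if nothing arrives, which has probability $e^{-\lambda y}$. The expected empty time thus grows linearly in $v$. Each empty period has mean $1/\lambda$, so the expected number of cycles also grows linearly. By the elementary renewal theorem, the mean cycle length is finite. ∎
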